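# With countable choice, the constructive modal logic of the real line is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** When □ and ◇ are read as interior and closure, the classical logic of the real line is S4. We prove that the set of modal formulas which intuitionistic set theory with countable choice, or with dependent choice, proves valid on the real line is undecidable, and indeed Σ⁰₁-complete. The same holds when choice is replaced by the connectedness of the unit interval. In Scott's topological model, and over Kripke models of set theory, the valid formulas are not recursively enumerable. Our unprovability results assume the consistency of ZFC.

## I. Introduction

The logic S4 has two standard readings: it is the logic of preorders and, by the theorem of McKinsey and Tarski [17], the logic of the real line. Either reading can be carried out in constructive mathematics. Simpson [22] showed that the first leads to the intuitionistic modal logic IS4. This paper concerns the second.

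There are several candidates for the outcome. The logic CS4 of Alechina, Mendler, de Paiva and Ritter [2] is sound for the constructive interior and closure operators. Balbiani, Diéguez and Fernández-Duque [3] proved that CS4 has the finite model property, as do its extensions S4I and GS4; see also [4]. A decision procedure for IS4 is given in [8]. One might therefore expect a constructive McKinsey–Tarski theorem for one of these logics, or for a similar one.

Topological semantics for such logics have been developed by de Groot and Shillito [10] and by Aguilera, Fernández-Duque and Pacheco [1]. There, implication is interpreted by an order or by a further topology. We keep the usual topology and the pointwise connectives, and change only the logic in which we reason about them. This is the setting of Ciraulo's work on Kuratowski's closure problem [5], which is the closest to ours. In classical mathematics, Kremer [14] showed that the fusion of S4 with itself is incomplete for ℝ × ℝ.

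We prove that, in the presence of countable choice, no decidable logic can take the place of S4. Let IZF be intuitionistic Zermelo–Fraenkel set theory, and let CC and DC be countable and dependent choice.

1. The formulas that IZF+CC proves valid on ℝ form a Σ⁰₁-complete set. So do those for IZF+DC, a usual setting for Bishop-style analysis (Theorem VI.3).
2. Adding the consistency of ZFC to IZF+DC produces new modal laws of the real line (Corollary VI.4).
3. The first result also holds with the connectedness of [0,1] in place of choice. The logic of ℝ in Scott's model is not recursively enumerable. Neither is its logic over Kripke models of set theory, which extends S4I (Theorem VII.4).

The case of IZF with no additional axiom is left open.

The idea is to write a computation along an interval, with truth values as the contents of registers. The main obstacle is moving a truth value from one point to another. A modal formula can say that a set is open and closed, but constructively such a set need not be constant on an interval. We overcome this with modal formulas that imply restricted omniscience principles. These principles mention no particular point, so once obtained somewhere they can be used everywhere. They yield both the transfer of truth values and a successor operation on them.

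Several ingredients come from elsewhere. The successor operation is a semidecidable version of the Kuznetsov–Muravitsky modality (see [15]). Using ranks in a transitive structure as numbers is familiar from products of modal logics [7]. Lemma IV.1 is a standard constructive device (compare [12]), and the compactness step of Lemma V.2 follows Ishihara's longest-path argument [13]. Topological models built from ultrafilters are used to separate omniscience principles in [11].

*Layout.* Section II fixes the definitions, and Section III codes counter machines by truth values. Section IV proves the transfer property. Sections V and VI give the two directions of the reduction under countable choice. Section VII treats connectedness, and Section VIII lists open questions.

## II. Syntax and Semantics

Formulas are built from propositional variables using ⊥, ∧, ∨, →, □ and ◇. We write ⇒ and ⇔ for implication and equivalence between mathematical statements.

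### A. Deductive calculi

The logic CS4 extends intuitionistic propositional logic with necessitation and the schemes

$$\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi),\qquad \Box(\varphi\to\psi)\to(\Diamond\varphi\to\Diamond\psi),$$

$$\Box\varphi\to\varphi,\qquad \varphi\to\Diamond\varphi,\qquad \Box\varphi\to\Box\Box\varphi,\qquad \Diamond\Diamond\varphi\to\Diamond\varphi .$$

The logic S4I is obtained by adding

$$\mathbf N:\ \neg\Diamond\bot,\qquad \mathbf{DP}:\ \Diamond(\varphi\vee\psi)\to\Diamond\varphi\vee\Diamond\psi,\qquad \mathbf{CD}:\ \Box(\varphi\vee\psi)\to\Box\varphi\vee\Diamond\psi .$$

### B. Semantics

The following definition is made in IZF, where ℝ is the set of Dedekind reals. Under CC these agree with the Cauchy reals. A set *meets* another if their intersection is inhabited.

**Definition II.1.** A *valuation* assigns a subset $V(p)$ of ℝ to each variable $p$. For $a\in\mathbb R$, the statement $\varphi(a)$ is defined as follows.

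- $p(a)$ means $a\in V(p)$, and ⊥, ∧, ∨, → are interpreted pointwise.
- $(\Box\varphi)(a)$ means that $\varphi$ holds throughout some open interval containing $a$.
- $(\Diamond\varphi)(a)$ means that every open interval containing $a$ has a point at which $\varphi$ holds.

We write $\mathbb R\models\varphi$ if $\varphi(a)$ holds for every valuation and every $a$. For a theory $\mathsf S\supseteq\mathsf{IZF}$, we let $L(\mathsf S)$ be the set of $\varphi$ such that $\mathsf S$ proves $\mathbb R\models\varphi$.

We identify a formula with the set of points at which it holds. A *truth value* is a subset of $\{\emptyset\}$, and we identify statements with their truth values.

### C. Topological models

Our metatheory is ZFC, which we assume to be consistent. For a topological space $T$, let $\mathbf V^T$ be the Heyting-valued universe over the open sets of $T$. We use the following standard facts [6], [9].

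- Every theorem of IZF has truth value $T$.
- The value $[\![\exists x\,A]\!]$ is a union, and $[\![\forall x\,A]\!]$ is the interior of an intersection.
- The natural and rational numbers are the standard ones. Any sequence of open sets names a sequence of truth values.
- Reals are represented by continuous real functions on open subsets of $T$, with $[\![f<g]\!]=\{t: f(t)<g(t)\}$.

A theory *holds in* $\mathbf V^T$ if each of its axioms has value $T$, provably in ZFC. We let $L(\mathbf V^T)$ be the set of $\varphi$ with $[\![\mathbb R\models\varphi]\!]=T$. *Scott's model* [21] is the case where $T$ is Baire space. A *Kripke model* is the case where $T$ is a poset whose open sets are its upsets.

**Proposition II.2.** The sets $L(\mathsf S)$ and $L(\mathbf V^T)$ are closed under substitution, modus ponens and necessitation, and contain CS4+N. In a Kripke model, $L(\mathbf V^T)$ contains S4I.

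*Proof.* The closure properties, N and the reflexivity axioms are immediate. The two distribution axioms follow by intersecting intervals. The transitivity axioms hold because an open interval is a neighbourhood of each of its points.

In a Kripke model, continuous real functions are locally constant. A subset of ℝ is therefore an increasing family $(A_t)_{t\in T}$ of classical subsets, and its interior and closure are computed separately at each node. Hence DP and CD follow from their classical validity. ∎

## III. Counter Machines and Truth Values

A *machine* $M$ is a deterministic two-counter machine, started in state $q_0$ with both counters zero. It has a halting state $q_h$. Every other state has an instruction of one of two forms, where $k\in\{1,2\}$:

- increment counter $k$ and go to $q'$;
- if counter $k$ is zero go to $q'$, and otherwise decrement it and go to $q''$.

We use three registers which never decrease. A *configuration* is a tuple $\kappa=(q,n_0,n_1,n_2)$ with $n_0\le n_1,n_2$, in which counter $k$ has value $n_k-n_0$.

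Let $\bar p$ be a tuple of variables consisting of one variable $s_q$ for each state $q$, and $x_k,y_k$ for $k=0,1,2$. A transition $\tau$ leaving state $q$ has a target state, a set $R_\tau$ of registers that it increases by one, and a guard $g_\tau$:

| Transition | $R_\tau$ | $g_\tau$ |
|---|---|---|
| increment $k$ | $\{k\}$ | $s_q$ |
| zero branch for $k$ | $\emptyset$ | $s_q\wedge(x_k\to x_0)$ |
| decrement $k$ | $\{0,3-k\}$ | $s_q\wedge((x_k\to x_0)\to x_0)$ |
| loop at $q_h$ | $\emptyset$ | $s_{q_h}$ |

Each configuration $\kappa$ enables exactly one transition, which leads to a configuration $\kappa^+$. The run of $M$ is $\kappa_0=(q_0,0,0,0)$, $\kappa_{n+1}=\kappa_n^+$.

Put $G_k:=\bigvee\{g_\tau: k\in R_\tau\}$. For a second copy $\bar p'$ of the variables, define

$$\begin{aligned}
\mathsf{Step}(\bar p,\bar p')&:=\bigwedge_k\big(x'_k\leftrightarrow x_k\vee(y_k\wedge G_k)\big)\wedge\bigwedge_q\Big(s'_q\leftrightarrow x'_0\vee\bigvee_{\tau\text{ with target }q}g_\tau\Big),\\
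\mathsf{Init}(\bar p)&:=s_{q_0}\wedge\bigwedge_{q\ne q_0}\neg s_q\wedge\bigwedge_k\neg x_k .
\end{aligned}$$

A *chain* is a sequence of truth values with $e_0=\bot$ and $e_n\Rightarrow e_{n+1}$. Given a chain, the *code* $[\kappa]$ of $\kappa=(q,n_0,n_1,n_2)$ is the tuple of truth values

$$s_q=\top,\qquad s_{q'}=e_{n_0}\ \ (q'\neq q),\qquad x_k=e_{n_k},\qquad y_k=e_{n_k+1}.$$

**Lemma III.1 (IZF).** Suppose that $(e_{n_0+1}\Rightarrow e_{n_0})\Rightarrow e_{n_0}$. In $[\kappa]$, the guard of the enabled transition is true, and every other guard implies $e_{n_0}$. Moreover, $\mathsf{Step}([\kappa],w)$ holds if and only if $w$ agrees with $[\kappa^+]$ on all $s_q$ and $x_k$.

*Proof.* If $n_k=n_0$, then $x_k\to x_0$ has value ⊤ and $(x_k\to x_0)\to x_0$ has value $e_{n_0}$. If $n_k>n_0$, the hypothesis shows that these two values are interchanged. This proves the claim about guards.

Let $\tau$ be the enabled transition. Since $e_{n_0}\Rightarrow e_{n_k}$, the value of $x_k\vee(y_k\wedge G_k)$ is $e_{n_k+1}$ if $k\in R_\tau$, and $e_{n_k}$ otherwise. The clause for $s'_q$ then gives ⊤ at the target of $\tau$, and the value of $x'_0$ at all other states. ∎

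A path along the real line may take steps of the computation backwards as well as forwards. The next lemma makes this harmless.

**Lemma III.2 (IZF).** Let $\leadsto$ be a relation under which each element has at most one successor, and let $w\leadsto w$. If $v\leadsto v'$, then $v\leadsto^*w$ if and only if $v'\leadsto^*w$.

*Proof.* One direction is trivial. For the other, take a path from $v$ to $w$. If its length is zero, then $v'=w$. Otherwise $v'$ is its second element. ∎

**Lemma III.3.** Let $\mathsf S_0\supseteq\mathsf{IZF}$ hold in $\mathbf V^T$. Suppose that $M\mapsto\chi_M$ is computable and that, for every $M$:

1. $\mathsf S_0$ proves that if $M$ does not halt, then $\mathbb R\models\chi_M$;
2. if $M$ halts, then $\chi_M\notin L(\mathbf V^T)$.

Then $L(\mathbf V^T)$ is Π⁰₁-hard. If $\mathsf S\supseteq\mathsf S_0$ holds in $\mathbf V^T$, then $L(\mathsf S)$ is undecidable, and it is Σ⁰₁-complete when $\mathsf S$ is recursively axiomatized.

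*Proof.* Arithmetic is standard in $\mathbf V^T$, so $\chi_M\in L(\mathbf V^T)$ exactly when $M$ does not halt.

Say that $M$ *cycles* if it visits a non-halting state twice with the same counter values. In that case IZF proves that $M$ does not halt. Thus $\{M:\chi_M\in L(\mathsf S)\}$ contains all cycling machines and no halting machine. These two classes are effectively inseparable, since counter machines simulate Turing machines [18]. A set separating an effectively inseparable pair is undecidable, and is Σ⁰₁-complete if it is recursively enumerable [20]. ∎

## IV. Transfer of Truth Values

Throughout this section and the next we reason in IZF+CC, with a fixed valuation.

For $\alpha\in2^{\mathbb N}$, write $E\alpha$ for $\exists n\,(\alpha_n=1)$. A truth value is *semidecidable* if it has the form $E\alpha$. The weak limited principle of omniscience, WLPO, states that $\neg E\alpha\vee\neg\neg E\alpha$ for all $\alpha$. Equivalently, $\forall n\,D(n)$ is decidable whenever $D$ is a decidable predicate on ℕ.

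For a truth value $r$, define

$$j(r)\ :\Leftrightarrow\ \forall\alpha\in2^{\mathbb N}\ \big(E\alpha\vee(E\alpha\Rightarrow r)\big).$$

Since $r\Rightarrow j(r)$, the truth values $j^n(\bot)$ form a chain.

**Lemma IV.1.** Let $b$ lie in the closure of $A\subseteq\mathbb R$, and let $\delta>0$. For every $\alpha$ there is a real $a_\alpha$ with $|a_\alpha-b|<\delta$ such that

$$E\alpha\Rightarrow a_\alpha\in A,\qquad \neg E\alpha\Rightarrow a_\alpha=b,\qquad |a_\alpha-b|>0\Rightarrow E\alpha .$$

*Proof.* Choose $a_n\in A$ with $|a_n-b|<\delta2^{-n-1}$. Let $\varepsilon_n=1$ if $n$ is the first index with $\alpha_n=1$, and $\varepsilon_n=0$ otherwise. Put $a_\alpha=b+\sum_n\varepsilon_n(a_n-b)$.

The first two implications are clear. For the third, take $N$ with $\delta 2^{-N}<|a_\alpha-b|$. Then $\alpha_0,\dots,\alpha_{N}$ cannot all be zero, so one of them is 1. ∎

Let $c_0,u,u'$ be variables, and define

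$$\theta:=\Box\big(\Diamond(u\vee u')\to\neg\Box\neg u\vee\neg\Box\neg u'\big),\qquad \eta:=\Box(c_0\vee\neg c_0)\wedge c_0\wedge\Diamond\neg c_0 .$$

**Lemma IV.2.** If $\eta$ holds at some point, then WLPO holds. If WLPO holds, then $\theta$ holds at every point.

*Proof.* Suppose that $\eta(b)$. Apply Lemma IV.1 to the set $\neg c_0$, with $\delta$ so small that $c_0$ is decidable within distance $\delta$ of $b$. If $c_0(a_\alpha)$, then $\neg E\alpha$. If not, then $\neg\neg E\alpha$.

Now assume WLPO, and let $\Diamond(u\vee u')$ hold at $a$. Choose $\beta\in2^{\mathbb N}$ such that $(a-2^{-n},a+2^{-n})$ meets $u$ if $\beta_n=0$ and meets $u'$ if $\beta_n=1$. Two applications of WLPO decide the statement

$$\forall k\,\neg\forall n\ge k\,(\beta_n=1).$$

This statement is refuted by $(\Box\neg u)(a)$ and implied by $(\Box\neg u')(a)$. Hence $\neg\Box\neg u\vee\neg\Box\neg u'$ holds at $a$. ∎

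Each variable $p$ whose value is to be transferred is given a companion variable $p^*$. Define

$$\begin{aligned}
\mathsf{Cl}(p)&:=(p\to\Box p)\wedge(\Diamond p\to p),\\
\mathsf{Reg}(p)&:=\mathsf{Cl}(p)\wedge\Diamond(p\vee p^*)\wedge(p\to\Diamond\Box\neg p^*),\\
\mathsf J(p)&:=\Box\big(\Box c_0\vee(\Box c_0\to p)\big).
\end{aligned}$$

For the rest of this section and in the next, open intervals are bounded and inhabited.

**Lemma IV.3.** If $\mathsf{Reg}(p)$ holds throughout an open interval $K$, then "$p$ meets $K$" is semidecidable.

*Proof.* Let $(K_n)$ enumerate the images of the rational open subintervals of $(0,1)$ under the increasing affine bijection onto $K$. By $\Diamond(p\vee p^*)$ and CC, there is $\alpha$ such that $K_n$ meets $p$ if $\alpha_n=1$ and meets $p^*$ if $\alpha_n=0$. Thus $E\alpha$ implies that $p$ meets $K$.

Conversely, if $p$ meets $K$, then $K$ has a point satisfying $\Box\neg p^*$. So some $K_n$ is disjoint from $p^*$, and $\alpha_n=1$. ∎

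**Lemma IV.4.** Suppose that $\neg\Box c_0$, $\Diamond\Box c_0$ and $\mathsf J(p)$ hold at $b$. Then $j(p\text{ meets }K)$ holds for every open interval $K\ni b$.

*Proof.* Take $\delta$ such that $(b-\delta,b+\delta)$ lies in $K$ and satisfies $\Box c_0\vee(\Box c_0\to p)$ throughout. Given $\alpha$, apply Lemma IV.1 to the set $\Box c_0$.

Suppose first that $\Box c_0$ holds at $a_\alpha$, with radius $\varepsilon$. Since $\Box c_0$ fails at $b$, we have $|a_\alpha-b|\ge\varepsilon$, and so $E\alpha$. Suppose instead that $\Box c_0\to p$ holds at $a_\alpha$. Then $E\alpha$ implies $p(a_\alpha)$, and hence that $p$ meets $K$. ∎

**Proposition IV.5 (Transfer).** Let $\mathsf{Reg}(p)$ hold throughout an open interval $I$. Let $b\in I$ satisfy $\neg\Box c_0$, $\Diamond\Box c_0$ and $(\mathsf J(p)\to p)\to p$. Then

$$p(b)\ \Leftrightarrow\ p\text{ meets }I .$$

Consequently $p(b)$ is semidecidable, and $\mathsf J(p)(b)$ implies $j(p(b))$.

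*Proof.* Assume that $p$ meets $I$. By the last hypothesis on $b$, we may also assume $\mathsf J(p)(b)$ when proving $p(b)$. Since $\Diamond p\to p$ holds at $b$, it suffices to fix an open interval $K$ with $b\in K\subseteq I$ and prove

$$r\ :\Leftrightarrow\ p\text{ meets }K.$$

Lemma IV.4 gives $j(r)$.

As $p\cap I$ is open, it contains a rational $a_0$. Let $b_0$ be a rational in $K$, so that $p(b_0)\Rightarrow r$. If $a_0=b_0$, we are done.

Otherwise, consider any two distinct rationals in the closed interval between $a_0$ and $b_0$. Let $K'$ be the open middle third of the interval they span. By Lemma IV.3 and $j(r)$, either $p$ meets $K'$, or the statement that $p$ meets $K'$ implies $r$. So there is a rational $m\in K'$ such that

$$p(m)\quad\text{or}\quad p(m)\Rightarrow r .$$

By CC, choose such an $m$ and a true alternative for every pair.

Given $(a_n,b_n)$, replace $a_n$ by the chosen $m$ in the first case, and replace $b_n$ by it in the second. This defines nested intervals whose lengths tend to zero, with $p(a_n)$ and $p(b_n)\Rightarrow r$ for all $n$. Their common point lies in $I$ and satisfies $\Diamond p$, hence $p$, hence $\Box p$. Therefore $p(b_n)$ holds for large $n$, and $r$ follows.

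The converse implication is trivial. The two consequences follow from Lemmas IV.3 and IV.4 applied to $I$. ∎

## V. Validity under Countable Choice

Fix a machine $M$. We use two copies $\bar p^0,\bar p^1$ of $\bar p$, their companion variables, and the variables $c_0,c_1,u,u'$. The sets $c_0$ and $c_1$ will cover an interval, with $\bar p^i$ carrying a configuration across $c_i$. Define

$$\begin{aligned}
\mathsf{Reg}^i&:=\bigwedge_{p\in\bar p^i}\mathsf{Reg}(p),\qquad\qquad \partial:=c_0\wedge\neg\Box c_0,\\
\mathsf{Cov}&:=(\Box c_0\vee\Box c_1)\wedge(c_0\to\Diamond\Box c_0)\wedge\bigwedge_{i<2}\big((c_i\vee\neg c_i)\wedge(\Diamond c_i\to c_i)\wedge(c_i\to\Box\,\mathsf{Reg}^i)\big).
\end{aligned}$$

Two points are *$i$-linked* if they lie in a common open interval throughout which $\mathsf{Reg}^i$ holds. This relation is symmetric. It is transitive because two open intervals with a common point have an open interval as their union.

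The *segment* $[a,a']$ is $\{a+t(a'-a):t\in[0,1]\}$. We do not assume that $a$ and $a'$ are comparable, and we subdivide segments by the parameter $t$.

In the next two lemmas, $U$ is an open interval throughout which $\mathsf{Cov}$ holds.

**Lemma V.1.** If $a,a'\in U$ and $[a,a']\subseteq c_i$, then $a$ and $a'$ are $i$-linked.

*Proof.* The formula $\mathsf{Reg}^i$ holds on the segment, and within some distance $2\delta$ of $a$ and of $a'$. Let $I=(\min(a,a')-\delta,\max(a,a')+\delta)$. By cotransitivity of $<$, each point of $I$ is within $2\delta$ of $a$, within $2\delta$ of $a'$, or strictly between them. So $\mathsf{Reg}^i$ holds throughout $I$. ∎

**Lemma V.2.** Assume WLPO, and let $a,b\in U$ satisfy $\partial$. There are points $a=b_0,\dots,b_l=b$ of $U$, all satisfying $\partial$, such that any two consecutive ones are $i$-linked for some $i$.

*Proof.* Each $c_i$ is closed in $U$. So a segment $S\subseteq U$ is contained in $c_i$ exactly when its points with dyadic parameter are. It follows that $S\subseteq c_i$ is decidable, by WLPO, and that it holds exactly when it holds for both halves of $S$.

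We first find a finite subdivision of $[a,b]$. Let $N(S)$ be the set of $n$ such that each of the $2^n$ equal parts of $S$ is contained in $c_0$ or contained in $c_1$. This is a decidable, upward closed subset of ℕ.

For two such sets $N,N'$, WLPO decides whether $N\subseteq N'$. If this fails, then $N'\subseteq N$, since an element of $N'\setminus N$ would force $N\subseteq N'$. We may therefore put $S_0=[a,b]$ and let $S_{k+1}$ be a half of $S_k$ whose set $N$ is contained in that of the other half. Then

$$n\in N(S_{k+1})\ \Rightarrow\ n+1\in N(S_k).$$

The segments $S_k$ shrink to a point of $U$, which satisfies $\Box c_0\vee\Box c_1$. Hence $0\in N(S_k)$ for some $k$, and so $k\in N(S_0)$.

Give each of the $2^k$ parts of $S_0$ colour 0 if it is contained in $c_0$, and colour 1 otherwise. By Lemma V.1, the endpoints of a part of colour $i$ are $i$-linked. It now suffices to find, for each division point $g$ at which the colour changes, a point of $U$ which satisfies $\partial$ and is both 0-linked and 1-linked to $g$.

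Such a $g$ belongs to $c_0$ and is an endpoint of a part $[g,g']$ of colour 1. Starting with this part, we construct segments $[g_n,g'_n]\not\subseteq c_0$ such that $g_n\in c_0$ and $g_n$ is 0-linked to $g$. If the first half of $[g_n,g_n']$ is contained in $c_0$, pass to the second half. Otherwise pass to the first half.

Let $g_\infty$ be the limit. It lies in $c_0$, since $c_0$ is closed in $U$. It does not satisfy $\Box c_0$, since no $[g_n,g'_n]$ is contained in $c_0$. It satisfies $\Box\,\mathsf{Reg}^0$, so it is 0-linked to some $g_n$, and hence to $g$. Finally $[g,g_\infty]\subseteq c_1$, so it is also 1-linked to $g$. ∎

**Definition V.3.** We define

$$\begin{aligned}
\mathsf{Loc}(\bar p):={}&\bigwedge_{p\in\bar p}\big((\mathsf J(p)\to p)\to p\big)\wedge\bigwedge_k\Big((x_k\to y_k)\wedge\big((y_k\to x_k)\to x_k\big)\wedge\big(y_k\to\mathsf J(x_k)\big)\Big),\\
H:={}&\mathsf{Cov}\wedge\Big(\partial\to\mathsf{Loc}(\bar p^0)\wedge\mathsf{Loc}(\bar p^1)\wedge\big(\mathsf{Step}(\bar p^0,\bar p^1)\vee\mathsf{Step}(\bar p^1,\bar p^0)\big)\Big),\\
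\mathsf{End}:={}&\eta\wedge\mathsf{Step}(\bar p^0,\bar p^0)\wedge s^0_{q_h},\\
\varphi_M:={}&\Big(\Box(\theta\to H)\wedge\big(\theta\to\partial\wedge\mathsf{Init}(\bar p^0)\big)\Big)\to\Box(\mathsf{End}\to x^0_0).
\end{aligned}$$

We write $w^i(a)$ for the tuple of truth values of $\bar p^i$ at $a$.

**Proposition V.4.** IZF+CC proves that if $M$ does not halt, then $\mathbb R\models\varphi_M$.

*Proof.* Let the antecedent of $\varphi_M$ hold at $a$, and let $U\ni a$ be an open interval throughout which $\theta\to H$ holds. Let $b\in U$ satisfy $\mathsf{End}$. We show that $x^0_0(b)$.

By Lemma IV.2, WLPO holds and $\theta$ holds everywhere. Hence $H$ holds throughout $U$, and $a$ satisfies $\partial\wedge\mathsf{Init}(\bar p^0)$. The point $b$ also satisfies $\partial$, since $\eta$ implies $\partial$.

Call a tuple of truth values *good* if $y_k=j(x_k)$ for each $k$, and $(y_0\Rightarrow x_0)\Rightarrow x_0$. We claim that $w^0(g)$ and $w^1(g)$ are good whenever $g\in U$ satisfies $\partial$.

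Such a $g$ lies in both $c_0$ and $c_1$, so Proposition IV.5 applies at $g$ to every variable of $\bar p^0$ and $\bar p^1$. In either copy, $y_k(g)$ implies $\mathsf J(x_k)(g)$, and hence $j(x_k(g))$. Conversely, assume $j(x_k(g))$. As $y_k(g)$ is semidecidable, either $y_k(g)$ holds or $y_k(g)\Rightarrow x_k(g)$. In the second case $\mathsf{Loc}$ gives $x_k(g)$, and then $y_k(g)$. The remaining condition is a conjunct of $\mathsf{Loc}$. This proves the claim.

Write $v\leadsto v'$ if $v$ and $v'$ are good and $\mathsf{Step}(v,v')$ holds. Each tuple has at most one successor, and $w:=w^0(b)$ satisfies $w\leadsto w$.

Take the points $b_0,\dots,b_l$ of Lemma V.2. At each of them, the two tuples are related by $\leadsto$ in one direction or the other. When two consecutive points are $i$-linked, their tuples $w^i$ are equal, by Proposition IV.5. Working back from $b$ with Lemma III.2, we obtain a path

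$$w^0(a)=v_0\leadsto v_1\leadsto\dots\leadsto v_m=w .$$

Form codes using the chain $e_n=j^n(\bot)$. Since $v_0$ is good and satisfies $\mathsf{Init}$, it equals $[\kappa_0]$. If $v_n=[\kappa_n]$, the goodness of $v_n$ supplies the hypothesis of Lemma III.1. That lemma and the goodness of $v_{n+1}$ give $v_{n+1}=[\kappa_{n+1}]$.

Thus $w=[\kappa_m]$. The state of $\kappa_m$ is not $q_h$, so the components $s_{q_h}$ and $x_0$ of $w$ are equal. The first is true because $b$ satisfies $\mathsf{End}$. Hence $x_0^0(b)$. ∎

## VI. Undecidability under Countable Choice

We now construct one model which refutes $\varphi_M$ for every halting $M$.

Fix a nonprincipal ultrafilter $\mathcal U$ on ℕ. Let $X_m$ be the tree of sequences of natural numbers of length at most $m$. Let $X$ be the disjoint union of the $X_m$, together with a point ∞. Declare $O\subseteq X$ open if:

- whenever $s\in O\cap X_m$ and $|s|<m$, we have $\{n:s^\frown n\in O\}\in\mathcal U$;
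- if $\infty\in O$, then $O$ contains all but finitely many of the $X_m$.

In $\mathbf V^X$ we consider the truth values

$$h_m:=X_m,\qquad e_n:=\bigcup_m\{s\in X_m:|s|>m-n\}.$$

The $e_n$ form a chain. The $h_m$ are pairwise incompatible, and they are decidable because each $X_m$ is clopen.

**Lemma VI.1.** The following hold in $\mathbf V^X$.

1. DC holds, and every truth value is semidecidable.
2. Each $h_m$ implies WLPO.
3. Each $h_m$ implies $(e_{n+1}\Rightarrow e_n)\Rightarrow e_n$, for all $n$.
4. For all $n$ and all truth values $r$, we have $e_{n+1}\Rightarrow r\vee(r\Rightarrow e_n)$.
5. If $h_m$ fails for all odd $m$, or fails for all even $m$, then $\exists m\,h_m$.

Moreover, for each $n$, the point ∞ does not belong to $[\![\exists k\,\forall m\ge k\,(h_m\Rightarrow e_n)]\!]$.

*Proof.* (1) We first check that $X$ has a base of clopen sets. At ∞, use the sets $\{\infty\}\cup\bigcup_{m\ge k}X_m$. Given an open $O$ and $s\in O\cap X_m$, take the extensions $t$ of $s$ such that the entire path from $s$ to $t$ lies in $O$. This set is open. It is closed because a node outside it has at most one child inside it.

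Since $X$ is countable, every open cover of an open set is therefore refined by a countable partition into clopen sets. Local witnesses of an existential statement can be glued along such a partition into a single witness. Iterating this in the metatheory proves DC, as in [6], [9]. Also, every open set is a countable union of clopen sets, and these name a sequence $\alpha$ which semidecides it.

(2) Let $O\subseteq X_m$ be open. Define $C\subseteq X_m$ by recursion from the leaves. A leaf is in $C$ if it is in $O$, and any other node is in $C$ if $\mathcal U$-many of its children are.

As $\mathcal U$ is an ultrafilter, $C$ is clopen. By induction $O\subseteq C$. Every nonempty open subset of $X_m$ contains a leaf, so $O$ is dense in $C$. Thus closures of open subsets of $X_m$ are open. This means that $h_m$ implies $\neg r\vee\neg\neg r$ for every $r$.

(3) Suppose that an open set contains a node $s\in X_m\setminus e_n$. Then $|s|\le m-n$, so the open set contains an extension of $s$ of length exactly $m-n$. That node lies in $e_{n+1}\setminus e_n$. Hence $[\![e_{n+1}\Rightarrow e_n]\!]\cap X_m\subseteq e_n$.

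(4) If $s\in e_{n+1}$, then $\{s\}\cup e_n$ is open. If also $s\notin r$, this neighbourhood shows that $s\in[\![r\Rightarrow e_n]\!]$.

(5) Every neighbourhood of ∞ contains some $X_m$ with $m$ odd and some with $m$ even. So the value of the hypothesis omits ∞, while that of the conclusion is $X\setminus\{\infty\}$.

Finally, every neighbourhood of ∞ contains the root of $X_m$ for all large $m$. For $m\ge n$, this root lies in $h_m\setminus e_n$. ∎

**Proposition VI.2.** If $M$ halts, then $\varphi_M\notin L(\mathbf V^X)$.

*Proof.* Fix an even $N$ such that $\kappa_N=(q_h,n_0,n_1,n_2)$ is a halting configuration. We reason inside $\mathbf V^X$ and form codes using the chain $(e_n)$. We first write the run along the line, and then rescale it.

*The run.* Put

$$K_0=(-\infty,0],\quad I_0=(-\infty,1),\qquad K_n=[4n-5,4n],\quad I_n=(4n-6,4n+1)\quad(n\ge1).$$

The interiors of the $K_n$ cover ℝ, and $K_n\subseteq I_n$. Distinct intervals $I_n$ with indices of the same parity are disjoint.

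Let $(\xi_l)$ enumerate $\sqrt2+\mathbb Q$. These points are dense, and each is apart from every rational. For $p\in\bar p^i$, let $p[n]$ be the corresponding component of $[\kappa_n]$. By Lemma VI.1(1), choose $\alpha^{p,n}$ with $p[n]\Leftrightarrow E\alpha^{p,n}$. With congruences taken modulo 2, define

$$\begin{aligned}
V_1(c_i)&=\bigcup_{n\equiv i}K_n,\\
V_1(p)&=\bigcup_{n\equiv i}\{a\in I_n: p[n]\},\\
V_1(p^*)&=\bigcup_{n\equiv i}\{\xi_l:\ \xi_l\in I_n\text{ and }\alpha^{p,n}_0=\dots=\alpha^{p,n}_l=0\}.
\end{aligned}$$

Assume for the moment that some $h_m$ holds. We check that $H$ holds everywhere under $V_1$.

Each real has a neighbourhood meeting at most one $K_n$ of each parity. Hence each $c_i$ is closed. It is also decidable, since WLPO and CC make ≤ decidable on ℝ. The conjuncts $\Box c_0\vee\Box c_1$ and $c_0\to\Diamond\Box c_0$ are clear.

Let $n\equiv i$ and $p\in\bar p^i$. On $I_n$ the truth value of $p$ is constant, so $\mathsf{Cl}(p)$ holds there. Inspecting $\alpha^{p,n}_0,\dots,\alpha^{p,n}_l$ shows that every $\xi_l\in I_n$ satisfies $p\vee p^*$. If $p[n]$ holds, then $p^*\cap I_n$ is contained in a finite list of points $\xi_l$, so every rational of $I_n$ satisfies $\Box\neg p^*$. Thus $\mathsf{Reg}^i$ holds throughout $I_n$, and $\mathsf{Cov}$ holds everywhere.

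Let $a$ satisfy $\partial$. Then $a\in c_0\cap c_1$, so $a\in K_n\cap K_{n+1}$ for some $n$. The two tuples at $a$ are $[\kappa_n]$ and $[\kappa_{n+1}]$. They satisfy $\mathsf{Step}$ by Lemmas III.1 and VI.1(3).

Near $a$, each variable $p$ of either tuple has a constant value, which is ⊤ or some $e_l$. In the second case, Lemma VI.1(4) gives $e_{l+1}\Rightarrow\mathsf J(p)(a)$. Together with Lemma VI.1(3), this proves every conjunct of $\mathsf{Loc}$ at $a$.

So $H$ holds everywhere. In addition, $\partial\wedge\mathsf{Init}(\bar p^0)$ holds at $0$. The formula $\mathsf{End}$ holds at $4N$, where $x_0^0$ has value $e_{n_0}$.

*Rescaling.* We now drop the assumption that some $h_m$ holds. For every variable $v$ other than $u,u'$, put

$$V(v)=\{a:\exists m\,(h_m\wedge 2^ma\in V_1(v))\}.$$

If $h_m$ holds, then on these variables $V$ is the image of $V_1$ under the homeomorphism $a\mapsto2^{-m}a$. Put

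$$V(u)=\{\xi_l:\neg h_m\text{ for all odd }m\le l\},\qquad V(u')=\{\xi_l:\neg h_m\text{ for all even }m\le l\}.$$

The $h_m$ are decidable and pairwise incompatible, so each $\xi_l$ satisfies $u\vee u'$. Hence $\Diamond(u\vee u')$ holds everywhere. If $h_m$ holds with $m$ odd, every rational satisfies $\Box\neg u$. If $h_m$ holds with $m$ even, every rational satisfies $\Box\neg u'$.

Suppose that $\theta$ holds at some point. Then some rational satisfies $\neg\Box\neg u\vee\neg\Box\neg u'$, and Lemma VI.1(5) gives $\exists m\,h_m$. By the first part of the proof, the antecedent of $\varphi_M$ therefore holds at $0$ under $V$.

If the consequent holds at $0$, then $\mathsf{End}\to x^0_0$ holds at $4N\cdot2^{-m}$ for all sufficiently large $m$. This gives $\exists k\,\forall m\ge k\,(h_m\Rightarrow e_{n_0})$. By the last claim of Lemma VI.1, we conclude that $\infty\notin[\![\mathbb R\models\varphi_M]\!]$. ∎

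**Theorem VI.3.** The logics $L(\mathsf{IZF{+}CC})$ and $L(\mathsf{IZF{+}DC})$ are Σ⁰₁-complete. More generally, $L(\mathsf S)$ is undecidable for every $\mathsf S\supseteq\mathsf{IZF{+}CC}$ which holds in $\mathbf V^X$. The logic $L(\mathbf V^X)$ is Π⁰₁-hard.

*Proof.* Apply Lemma III.3, using Proposition V.4, Lemma VI.1(1) and Proposition VI.2. ∎

**Corollary VI.4.** There is a modal formula which belongs to $L(\mathsf{IZF{+}CC}+\mathrm{Con}(\mathsf{ZFC}))$ but not to $L(\mathsf{IZF{+}DC})$.

*Proof.* Let $M$ search for a contradiction in ZFC. Proposition V.4 places $\varphi_M$ in the first logic. If it belonged to the second, ZFC would prove $\varphi_M\in L(\mathbf V^X)$. Proposition VI.2 is a theorem of ZFC, so ZFC would then prove its own consistency. This contradicts Gödel's second incompleteness theorem. ∎

## VII. Undecidability under Connectedness

Let Conn be the statement that every subset of $[0,1]$ which contains $0$, and equals both its relative interior and its closure, contains $1$. By parametrizing segments, Conn implies that membership in an open and closed subset of an interval has constant truth value. In particular, $p$ is constant on any interval throughout which $\mathsf{Cl}(p)$ holds. No choice is assumed in this section.

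**Lemma VII.1.** Conn holds in every Kripke model and in Scott's model.

*Proof.* In a Kripke model, interior and closure are computed at each node separately, so classical connectedness applies.

In Scott's model, let $A$ satisfy the hypotheses of Conn on a neighbourhood $O$ of a point $t$. As $A$ is open, whether $t\in[\![f\in A]\!]$ depends only on $f(t)$. For the same reason, $A_t=\{\rho\in[0,1]:t\in[\![\rho\in A]\!]\}$ is relatively open.

Suppose that $1\notin A_t$, and let $\rho>0$ be the least point of $[0,1]\setminus A_t$. Choose $0\le\rho_0<\rho_1<\cdots$ converging to $\rho$. Choose a decreasing base of clopen neighbourhoods $O_n$ of $t$ with $O_n\subseteq O\cap[\![\rho_n\in A]\!]$.

Define a continuous function $f$ on $O_0$ by $f(t)=\rho$ and $f=\rho_n$ on $O_n\setminus O_{n+1}$. Each real $\min(f,\rho_n)$ belongs to $A$ throughout $O_0$, and these reals converge uniformly to $f$. Since $A$ is closed, $t\in[\![f\in A]\!]$. Hence $\rho\in A_t$, a contradiction. ∎

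Transfer is now automatic, and we can use the Rieger–Nishimura ladder [19] in place of $j$. Put $\sigma(A,B):=B\vee(B\to A)$. For a truth value $r$, define

$$d_0=\bot,\qquad d_1=r,\qquad d_{n+2}=\sigma(d_n,d_{n+1}).$$

If $d_{n+2}\Rightarrow d_n$, then both $d_{n+1}\Rightarrow d_n$ and $(d_{n+1}\Rightarrow d_n)\Rightarrow d_n$, so $d_n$ holds. Thus the chain $e_n:=d_{2n}$ always satisfies the hypothesis of Lemma III.1.

Add variables $z_0,z_1,z_2$ to $\bar p$. Let $[\kappa]_r$ be the code of $\kappa$ for this chain, extended by $z_k=d_{2n_k+1}$. Define

$$\begin{aligned}
\mathsf{Step}^+&:=\mathsf{Step}\wedge\bigwedge_k\Big(\big(z'_k\leftrightarrow z_k\vee(\sigma(z_k,y_k)\wedge G_k)\big)\wedge\big(y'_k\leftrightarrow\sigma(x'_k,z'_k)\big)\Big),\\
\mathsf{Init}^+&:=\mathsf{Init}\wedge\bigwedge_k\big((z_k\leftrightarrow z_0)\wedge(y_k\leftrightarrow\sigma(x_k,z_k))\big).
\end{aligned}$$

Then $\mathsf{Step}^+$ is the graph of a function $F$ on tuples of truth values. By Lemma III.1, $F([\kappa]_r)=[\kappa^+]_r$. The tuples satisfying $\mathsf{Init}^+$ are exactly those of the form $[\kappa_0]_r$.

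With a new variable $h$, put

$$\begin{aligned}
H':={}&(c_0\vee c_1)\wedge\bigwedge_{i<2}\Big(c_i\to\Box c_i\wedge\bigwedge_{p\in\bar p^i}\mathsf{Cl}(p)\Big)\\
&\wedge\big(c_0\wedge c_1\to\mathsf{Step}^+(\bar p^0,\bar p^1)\vee\mathsf{Step}^+(\bar p^1,\bar p^0)\big),\\
\mathsf{End}':={}&h\wedge c_0\wedge\mathsf{Step}^+(\bar p^0,\bar p^0)\wedge s^0_{q_h},\\
\psi_M:={}&\Big(\Box\big(\mathsf{Cl}(h)\wedge(h\to H')\big)\wedge\big(h\to c_0\wedge\mathsf{Init}^+(\bar p^0)\big)\Big)\to\Box(\mathsf{End}'\to x^0_0).
\end{aligned}$$

**Proposition VII.2.** IZF+Conn proves that if $M$ does not halt, then $\mathbb R\models\psi_M$.

*Proof.* Let the antecedent hold at $a$, with its box witnessed by the interval $U$. Let $b\in U$ satisfy $\mathsf{End}'$. By Conn, $h$ holds throughout $U$, and hence so does $H'$.

The tuple $w=w^0(b)$ is a fixed point of $F$. Put

$$B=\{v:\exists n\,F^n(v)=w\},\qquad A=\{g\in U:\exists i\,(c_i(g)\wedge w^i(g)\in B)\}.$$

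By Lemma III.2 and the last conjunct of $H'$, a point $g\in U\cap c_i$ belongs to $A$ exactly when $w^i(g)\in B$.

Each point of $U$ lies in an open interval contained in some $U\cap c_i$. On that interval $w^i$ is constant, by Conn. So membership in $A$ is locally constant, and $A$ is open and closed in $U$. Since $b\in A$, Conn gives $a\in A$.

It follows that $w=[\kappa_n]_r$ for some $n$ and $r$. The state of $\kappa_n$ is not $q_h$, so $x_0^0(b)$ is equivalent to $s^0_{q_h}(b)$, which holds. ∎

The *ladder* is the poset on ℕ in which $m$ lies above $n$ when $m=n$ or $m\le n-2$. For $r=\{0\}$, induction gives $d_n=\{0,\dots,n-1\}$. So no $d_n$, read as a formula in $r$, is an intuitionistic tautology. Let $P$ be the poset consisting of a root below countably many disjoint copies of the ladder.

**Proposition VII.3.** Let $T$ be $P$ or Baire space. If $M$ halts, then $\psi_M\notin L(\mathbf V^T)$.

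*Proof.* Fix an even $N$ with $\kappa_N=(q_h,n_0,n_1,n_2)$. We choose a point ∞, pairwise disjoint open sets $h_m$ and an open set $r$ with two properties. Every neighbourhood of ∞ is to contain all but finitely many $h_m$, and no $h_m$ is to be contained in $d_{2n_0}$.

In $P$, take the root, the copies of the ladder, and the union of the copies of $\{0\}$.

In Baire space, let ∞ be the zero sequence, and let $h_m$ consist of the sequences beginning with $0^m1$. Each $h_m$ is homeomorphic to Baire space, for which intuitionistic propositional logic is complete [16], [17]. So some open $r_m\subseteq h_m$ refutes $d_{2n_0}$ in $h_m$. Put $r=\bigcup_mr_m$.

Now reason in $\mathbf V^T$. Let $I_0=(-\infty,1)$ and $I_n=(n-1,n+1)$ for $n\ge1$. For $p\in\bar p^i$, let $p[n]$ be the corresponding component of $[\kappa_n]_r$, and put

$$V_1(c_i)=\bigcup_{n\equiv i}I_n,\qquad V_1(p)=\bigcup_{n\equiv i}\{a\in I_n:p[n]\},\qquad V_1(h)=\mathbb R .$$

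The $I_n$ cover ℝ, and distinct ones meet only if their indices are consecutive. Hence $H'$ holds everywhere. The formula $c_0\wedge\mathsf{Init}^+(\bar p^0)$ holds at $0$. The formula $\mathsf{End}'$ holds at $N$, where $x^0_0$ has value $d_{2n_0}$.

For all variables $v$, put $V(v)=\{a:\exists m\,(h_m\wedge2^ma\in V_1(v))\}$. Under $V$, the variable $h$ has the constant value $\exists m\,h_m$. If $h_m$ holds, then $V$ is a rescaling of $V_1$. So the antecedent of $\psi_M$ holds at $0$.

The consequent at $0$ implies $\exists k\,\forall m\ge k\,(h_m\Rightarrow d_{2n_0})$. By our two properties, the value of this statement omits ∞. ∎

**Theorem VII.4.** The logic $L(\mathsf{IZF{+}Conn})$ is Σ⁰₁-complete. More generally, $L(\mathsf S)$ is undecidable for every $\mathsf S\supseteq\mathsf{IZF{+}Conn}$ which holds in Scott's model or in $\mathbf V^P$.

The logic of ℝ in Scott's model is Π⁰₁-hard. So is the set of formulas valid on ℝ in all Kripke models, which is an extension of S4I. Neither is recursively axiomatizable.

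*Proof.* Apply Lemma III.3, using Lemma VII.1 and Propositions VII.2 and VII.3. The same results show that $\psi_M$ is valid in all Kripke models exactly when $M$ does not halt. The inclusion of S4I is Proposition II.2. ∎

## VIII. Concluding Remarks

The two readings of S4 separate sharply in constructive mathematics. Preorders give the decidable logic IS4. The real line gives an undecidable logic over both IZF+CC and IZF+Conn.

A finitely axiomatized logic with the finite frame property is decidable. So the methods of [3], [4] cannot lead to a finite axiomatization of these logics that is complete for finite frames. Theorem VI.3 does not exclude a finite axiomatization as such. By Corollary VI.4, however, any axiomatization for IZF+DC would be incomplete for IZF+DC+Con(ZFC).

Two questions seem natural. The first is whether $L(\mathsf{IZF})$ is undecidable. Our proof of Proposition IV.5 uses choice to collect countably many disjunctions into one real number, and we do not know how to avoid this. The second is what happens for Cantor space. The device of Lemma IV.1 is still available there, but the transfer of truth values relies on bisecting an interval.
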